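# Sharp mean-square error bounds for distributed quadratic optimization with Markovian switching targets: a correction and a short proof

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper considers a distributed gradient algorithm with a constant stable step size $\mu$ for a strongly convex quadratic problem. The gradient noise is i.i.d., centered, square integrable and independent of the target, which follows a finite irreducible Markov chain with transition matrix $I+\varepsilon Q$. The main error theorem of Xie et al. (2022) asserts that the mean-square error is eventually $O(\mu+\varepsilon+\varepsilon^2/\mu)$. That theorem is false whenever the optimal solution depends on the state of the chain, so it cannot be proved at full strength. Under the same assumptions, we give a short proof of the bound $O(\mu+\min\{1,\varepsilon/\mu\})$. This order is exact when the optimal solution moves and the noise is nonzero. We also determine the parameter sets on which the published bound holds, and prove it there. For a moving optimum and $\varepsilon=\mu^\gamma$ with $\gamma>0$ and $\mu\to0$, it holds if and only if $\gamma\leqslant1/2$ or $\gamma\geqslant2$.

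**Keywords** distributed algorithm, Markovian switching target, noisy observation, mean-square error, counterexample, DC microgrid

## 1 Introduction

Tracking a randomly switching optimum is a recurring problem in adaptive filtering and in network optimization [1–5]. Motivated by load allocation in DC microgrids, Xie et al. [1] studied a distributed gradient algorithm with step size $\mu$, whose target switches with probability of order $\varepsilon$ per step. Their main error theorem [1, Theorem 2] states that the optimization error $e_k$ satisfies

$$\mathbb E[\|e_k\|^2]=O\Big(\mu+\varepsilon+\frac{\varepsilon^2}{\mu}\Big)\quad\text{for all large }k.\tag{1}$$

The constant is meant to be independent of $\mu$ and $\varepsilon$, since [1, Remark 2] deduces an $O(\mu)$ error for $\varepsilon=\mu$.

**Statement (1) is false.** Each jump creates an error of order one, which lasts for about $1/\mu$ steps. When $\varepsilon=\mu$, jumps also occur about once in $1/\mu$ steps, so the error does not vanish. This paper makes that observation rigorous and proves the best bound that can replace (1).

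The argument in [1] uses a perturbed Lyapunov function, a method applied to Markovian parameters in [2, 3]. A bound of the form (1) is also stated for a sign-error algorithm in [4, Theorem 3.1], which we do not examine. The closest earlier work is the analysis of least mean square (LMS) algorithms for slow chains [3, 5]. In particular, [5, Theorem 4.3.1] gives the bound $O(\mu+\varepsilon/\mu)\exp(\mu+\varepsilon/\mu)$, so the order $\mu+\varepsilon/\mu$ for $\varepsilon=O(\mu)$ is not new. General drift estimates [6, 7] contain the squared drift divided by $\mu^2$. In the present model this gives $\varepsilon/\mu^2$, which is not sharp. Exact moment recursions are available from Markov jump linear system theory [8], and scalar formulas for exponential smoothing go back to Cox [9].

Under the assumptions of [1], recalled in Sections 2 and 3, this paper contributes the following:

(1) Proving a lower bound that refutes (1) for every system whose optimal solution moves, and locating the faulty step in [1];

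(2) Proving the bound $O(\mu+\min\{1,\varepsilon/\mu\})$, which is sharp when the optimum moves and the noise is nonzero;

(3) Characterizing the parameter sets on which (1) is true, and proving it on all of them.

Separating the noise from the target motion by linearity is standard [1, 7]. The simplification is in the treatment of the motion. The noiseless error is bounded, and it contracts at every step without a jump. One scalar recursion therefore replaces the perturbed Lyapunov function, its infinite series and the mixing estimates. This argument uses the fact that the Hessian is deterministic, whereas LMS analyses must also handle random regressors.

Sections 2 and 3 describe the problem and the algorithm. Section 4 gives the lower bound, and Section 5 gives the upper bound and the range of validity of (1). Section 6 solves a counterexample in closed form, and Section 7 concludes. The theorems are proved in the appendixes.

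## 2 Problem formulation

We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm. The notation $a\asymp b$ means that $a/b$ lies between two positive constants independent of $\mu$ and $\varepsilon$.

### 2.1 Performance index

The line flows $x\in\mathbb R^m$, inputs $u\in\mathbb R^n$ and targets $\ell\in\mathbb R^n$ of a network satisfy $u=Ax+\ell$. The cost is $\frac12(x^{\mathrm T}Sx+u^{\mathrm T}Ru)$, where $S$ and $R$ are diagonal and positive definite. After $u$ is eliminated, the gradient in $x$ is $Mx+B\ell$, where

$$M=S+A^{\mathrm T}RA,\qquad B=A^{\mathrm T}R.$$

The matrix $M$ is symmetric and positive definite. Put $L=\lambda_{\max}(M)$.

**Assumption 1.** The target is $\ell_k=\ell(\alpha_k)$, where $\alpha_k$ is a Markov chain on $\{1,\dots,s\}$, $s\geqslant2$, with any initial distribution and transition matrix $I_s+\varepsilon Q$. Here $Q=[q^{ij}]$ is an irreducible generator, $q=\max_i|q^{ii}|$, and $0<\varepsilon\leqslant1/q$.

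The restriction on $\varepsilon$ says only that $I_s+\varepsilon Q$ is a stochastic matrix. Its stationary distribution $\nu$ solves $\nu Q=0$, has positive entries, and does not depend on $\varepsilon$.

### 2.2 Optimal solution

The optimum at time $k$ is $x_k^*=\theta(\alpha_k)$, where $\theta(i)=-M^{-1}B\ell(i)$. Define

$$D=\max_{i,j}\|\theta(i)-\theta(j)\|,\qquad \kappa=\sum_i\nu_i\sum_{j\ne i}q^{ij}\|\theta(i)-\theta(j)\|^2.\tag{2}$$

We say that the optimum *moves* if $D>0$. Since $Q$ is irreducible, this is equivalent to $\kappa>0$.

## 3 Distributed optimization algorithm

With gradient noise $d_k$, the algorithm of [1] is

$$x_{k+1}=x_k-\mu(Mx_k+B\ell_k+d_k).\tag{3}$$

Put $G=I-\mu M$ and $\Delta_k=x_{k+1}^*-x_k^*$. The error $e_k=x_k-x_k^*$ satisfies

$$e_{k+1}=Ge_k-\Delta_k-\mu d_k.\tag{4}$$

**Assumption 2.** The initial error $e_0$ and the sequences $\{d_k\}$ and $\{\ell_k\}$ are mutually independent, and $\mathbb E[\|e_0\|^2]$ is a fixed finite number. The $d_k$ are i.i.d. with mean zero and $\sigma^2=\mathbb E[\|d_0\|^2]<\infty$.

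Assumptions 1 and 2 are Assumptions 4 and 3 of [1], with the necessary moment condition on $e_0$ made explicit.

Throughout the paper, fix any $\mu^*\in(0,2/L)$ and let $0<\mu\leqslant\mu^*$. This covers every step-size range permitted by [1, Lemma 1]. Set $c=\min\{\lambda_{\min}(M),\,2/\mu^*-L\}>0$. Each eigenvalue $\lambda$ of $M$ lies in $[c,\,2/\mu-c]$ and satisfies $(1-\mu\lambda)^2\geqslant1-2L\mu$. Hence

$$\|G\|\leqslant1-c\mu,\qquad \|Gv\|^2\geqslant(1-2L\mu)\|v\|^2\quad\text{for all }v.\tag{5}$$

By (4), the errors are functions of $e_0$, $\{d_k\}$ and $\{\ell_k\}$. We may therefore take the chain $\{\alpha_k\}$ itself to be independent of $(e_0,\{d_k\})$ without changing their law. Let $J_k$ be the indicator of the event $\{\alpha_{k+1}\ne\alpha_k\}$, and let $\mathcal F_k$ be generated by $e_0,\alpha_0,\dots,\alpha_k,d_0,\dots,d_{k-1}$. Then

$$\mathbb E[J_k\mid\mathcal F_k]\leqslant q\varepsilon,\qquad \Delta_k=0\ \text{ on }\{J_k=0\}.\tag{6}$$

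## 4 Fundamental tradeoff

The following lower bound contains both the cost of switching and the cost of noise. Write

$$\mathcal E(\mu,\varepsilon)=\limsup_{k\to\infty}\mathbb E[\|e_k\|^2].$$

**Theorem 1.** Under Assumptions 1 and 2, for $0<\mu\leqslant\mu^*$,

$$\mathcal E(\mu,\varepsilon)\geqslant\liminf_{N\to\infty}\frac1N\sum_{k=0}^{N-1}\mathbb E[\|e_k\|^2]\geqslant\frac{\kappa\varepsilon+2\sigma^2\mu^2}{4(L\mu+q\varepsilon)}.\tag{7}$$

The proof is in Appendix A. For $\varepsilon=\mu$, the right side of (7) is at least $\kappa/(4(L+q))$, while the right side of (1) tends to zero with $\mu$. Thus **[1, Theorem 2] fails whenever the optimum moves**.

**Remark 1.** The proof in [1] breaks down at its equation (B17). By (B10) there, the correction term $V_2^\varepsilon(k)$ is bounded in $k$. Equation (B17) asserts that

$$\mathbb E_k[V_2^\varepsilon(k+1)-V_2^\varepsilon(k)]=-\|M^{-1}B\|^2\,\mathbb E_k[\|\ell_{k+1}-\ell_k\|^2]+O(\varepsilon^2).$$

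Take expectations, average over $k<N$, and let $N\to\infty$. The left side telescopes and tends to zero. Since $\|\Delta_k\|\leqslant\|M^{-1}B\|\,\|\ell_{k+1}-\ell_k\|$, equation (A3) below gives $0\leqslant-\kappa\varepsilon+O(\varepsilon^2)$. This is impossible for small $\varepsilon$ when $\kappa>0$.

**Remark 2.** The convergence of the mean in [1, Theorem 1] is unaffected. For any finite irreducible aperiodic chain, $\mathbb E[\Delta_k]\to0$. By (4) and (5), $\|\mathbb E[e_{k+1}]\|\leqslant(1-c\mu)\|\mathbb E[e_k]\|+\|\mathbb E[\Delta_k]\|$, so $\mathbb E[e_k]\to0$.

## 5 Convergence analysis

### 5.1 Mean-square optimization error bounds

The next result replaces [1, Theorem 2]. Put $U=LD/c$ and $K_\mu=\max\{1,\ln(1/\mu)/(2c\mu)\}$.

**Theorem 2.** Under Assumptions 1 and 2, for $0<\mu\leqslant\mu^*$ and all $k\geqslant0$,

$$\mathbb E[\|e_k\|^2]\leqslant2(1-c\mu)^{2k}\,\mathbb E[\|e_0\|^2]+\frac{\sigma^2\mu}{c}+2U^2\min\Big\{1,\frac{q\varepsilon}{c\mu}\Big\}.\tag{8}$$

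In particular, uniformly in $\mu$, $\varepsilon$ and $k\geqslant K_\mu$,

$$\mathbb E[\|e_k\|^2]=O\Big(\mu+\min\Big\{1,\frac\varepsilon\mu\Big\}\Big).\tag{9}$$

If $D>0$ and $\sigma>0$, then $\mathcal E(\mu,\varepsilon)\asymp\mu+\min\{1,\varepsilon/\mu\}$.

The proof is in Appendix B.

**Remark 3.** Suppose that $D>0$ and $\sigma>0$. For small $\varepsilon$, Theorem 2 shows that the smallest value of $\mathcal E$ over constant step sizes has order $\sqrt\varepsilon$. The choice $\mu=\sqrt\varepsilon$ attains this order.

### 5.2 Range of validity of the published bound

Let $\Lambda\subset(0,\mu^*]\times(0,1/q]$. We say that (1) *holds on* $\Lambda$ if there is a constant $C$ such that, for each $(\mu,\varepsilon)\in\Lambda$ and all sufficiently large $k$,

$$\mathbb E[\|e_k\|^2]\leqslant C(\mu+\varepsilon+\varepsilon^2/\mu).$$

**Theorem 3.** Under Assumptions 1 and 2, bound (1) holds on $\Lambda$ if and only if $D=0$ or

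$$\sup_{(\mu,\varepsilon)\in\Lambda}\min\Big\{\frac{\varepsilon}{\mu^2},\frac{\mu}{\varepsilon^2}\Big\}<\infty.\tag{10}$$

When it holds, it holds for all $k\geqslant K_\mu$ with a suitable constant.

The proof is in Appendix C. For $\varepsilon=\mu^\gamma$ with $\gamma>0$ and $\mu\to0$, condition (10) means that $\gamma\leqslant1/2$ or $\gamma\geqslant2$. When $D>0$ and $\sigma>0$, the three cases of [1, Remark 2] become the following.

**Case (1): $\varepsilon=\mu$.** Here $\mathcal E\asymp1$, whereas (1) would give $O(\mu)$.

**Case (2): $\varepsilon=\mu^{1+\delta}$, $\delta>0$.** Here $\mathcal E\asymp\mu^{\min\{1,\delta\}}$. The bound $O(\mu)$ given by (1) is correct exactly when $\delta\geqslant1$.

**Case (3): $\varepsilon=\mu^\gamma$, $1/2<\gamma<1$.** Here $\mathcal E\asymp1$, whereas (1) would give $O(\mu^{2\gamma-1})$.

## 6 Example study

### 6.1 A two-bus system

This counterexample can be checked without the theorems above. The calculation is of the classical kind found in [8, 9]. Take

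$$A=\begin{pmatrix}1\\-1\end{pmatrix},\quad S=\tfrac12,\quad R=\tfrac14I_2,\quad \ell(1)=\begin{pmatrix}0\\4\end{pmatrix},\quad \ell(2)=\begin{pmatrix}4\\0\end{pmatrix},\quad Q=\begin{pmatrix}-1&1\\1&-1\end{pmatrix},$$

with $e_0=0$ and $\mu,\varepsilon\in(0,1/2)$. Then $M=1$, $x_k^*=\pm1$, and $x_{k+1}=(1-\mu)x_k+\mu x_k^*-\mu d_k$. The moments $X_k=\mathbb E[x_kx_k^*]$ and $Y_k=\mathbb E[x_k^2]$ satisfy

$$X_{k+1}=(1-2\varepsilon)\big((1-\mu)X_k+\mu\big),$$

$$Y_{k+1}=(1-\mu)^2Y_k+2\mu(1-\mu)X_k+\mu^2(1+\sigma^2).$$

Both recursions converge to their fixed points. Since $\mathbb E[e_k^2]=Y_k-2X_k+1$,

$$\lim_{k\to\infty}\mathbb E[e_k^2]=\frac1{2-\mu}\Big(\sigma^2\mu+\frac{4\varepsilon}{\mu+2\varepsilon-2\mu\varepsilon}\Big).\tag{11}$$

For $\varepsilon=\mu$, this limit exceeds $2/3$ however small $\mu$ is, which contradicts (1).

### 6.2 The trolleybus system

In the test network of [1, Section 6], $B=A^{\mathrm T}$. The first coordinates of $A^{\mathrm T}\ell(1)$ and $A^{\mathrm T}\ell(2)$ are $-100$ and $100$, so $D>0$. By Theorem 3, bound (1) also fails for this network along $\varepsilon=\mu/2\to0$. The simulations in [1] use the single step size $\mu=0.1$, so they do not test the order of the error.

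## 7 Concluding remarks

The bound of [1, Theorem 2] does not hold in its stated generality. Under the same assumptions, it should be replaced by $O(\mu+\min\{1,\varepsilon/\mu\})$, which is sharp for a moving optimum and nonzero noise. The published bound survives exactly when the optimum is constant or (10) holds. The weak convergence statements [1, Theorems 3–8], whose proofs are omitted there, are not treated in this paper.

## References

1. Xie S Y, Wang L Y, Nazari M H, et al. Distributed optimization with Markovian switching targets and stochastic observation noises with applications to DC microgrids. Sci China Inf Sci, 2022, 65: 222205
2. Yin G G, Krishnamurthy V. Least mean square algorithms with Markov regime-switching limit. IEEE Trans Automat Contr, 2005, 50: 577–593
3. Yin G G, Krishnamurthy V. LMS algorithms for tracking slow Markov chains with applications to hidden Markov estimation and adaptive multiuser detection. IEEE Trans Inform Theory, 2005, 51: 2475–2490
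4. Hashemi A, Yin G, Wang L Y. Sign-error adaptive filtering algorithms for Markovian parameters. 2012. arXiv:1212.5185
5. Krishnamurthy V. Reinforcement learning: stochastic approximation algorithms for Markov decision processes. 2015. arXiv:1512.07669
6. Cutler J, Drusvyatskiy D, Harchaoui Z. Stochastic optimization under distributional drift. 2021. arXiv:2108.07356
7. Khodadadian S. Stochastic tracking of drifting affine fixed points. 2026. arXiv:2610.25699
8. Hu B, Syed U A. Characterizing the exact behaviors of temporal difference learning algorithms using Markov jump linear system theory. 2019. arXiv:1906.06781
9. Cox D R. Prediction by exponentially weighted moving averages and related methods. J R Stat Soc Ser B, 1961, 23: 414–422

## Appendix A Proof of Theorem 1

Put $V_k=\mathbb E[\|e_k\|^2]$. By (4) and (5), $V_{k+1}^{1/2}\leqslant(1-c\mu)V_k^{1/2}+D+\mu\sigma$, so $V_k$ is bounded in $k$.

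We have

$$\|Ge_k-\Delta_k\|^2\geqslant(1-2J_k)\|Ge_k\|^2+\tfrac12\|\Delta_k\|^2.\tag{A1}$$

This is an equality when $J_k=0$. When $J_k=1$, it is the inequality $\|a-b\|^2+\|a\|^2\geqslant\frac12\|b\|^2$.

The noise $d_k$ is centered and independent of $(e_k,\Delta_k)$, so $V_{k+1}=\mathbb E[\|Ge_k-\Delta_k\|^2]+\sigma^2\mu^2$. By (5) and (6), $\mathbb E[\|Ge_k\|^2]\geqslant(1-2L\mu)V_k$ and $\mathbb E[J_k\|Ge_k\|^2]\leqslant q\varepsilon V_k$. Taking expectations in (A1) therefore gives

$$V_{k+1}-V_k+2(L\mu+q\varepsilon)V_k\geqslant\tfrac12\mathbb E[\|\Delta_k\|^2]+\sigma^2\mu^2.\tag{A2}$$

For a finite irreducible Markov chain, the time averages of $P(\alpha_k=i)$ converge to $\nu_i$. Hence

$$\frac1N\sum_{k<N}\mathbb E[\|\Delta_k\|^2]=\varepsilon\sum_i\Big(\frac1N\sum_{k<N}P(\alpha_k=i)\Big)\sum_{j\ne i}q^{ij}\|\theta(i)-\theta(j)\|^2\longrightarrow\kappa\varepsilon.\tag{A3}$$

Average (A2) over $k<N$ and let $N\to\infty$. The term $(V_N-V_0)/N$ tends to zero, and (7) follows. ∎

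## Appendix B Proof of Theorem 2

Let $y_0=x_0^*$ and $y_{k+1}=Gy_k+\mu Mx_k^*$. This is the algorithm without noise, started at the optimum. Its error $w_k=y_k-x_k^*$ satisfies $w_0=0$ and $w_{k+1}=Gw_k-\Delta_k$.

*The noiseless error is bounded.* For every state $i$,

$$\|y_{k+1}-\theta(i)\|=\|G(y_k-\theta(i))+\mu M(x_k^*-\theta(i))\|\leqslant(1-c\mu)\|y_k-\theta(i)\|+c\mu U.$$

Since $\|y_0-\theta(i)\|\leqslant D\leqslant U$, induction gives $\|y_k-\theta(i)\|\leqslant U$ for all $k$ and $i$. In particular, $\|w_k\|\leqslant U$.

*It contracts unless the chain jumps.* If $J_k=0$, then $w_{k+1}=Gw_k$. If $J_k=1$, which has probability at most $q\varepsilon$, we still have $\|w_{k+1}\|\leqslant U$. Thus

$$\mathbb E[\|w_{k+1}\|^2]\leqslant(1-c\mu)\,\mathbb E[\|w_k\|^2]+q\varepsilon U^2.$$

Summing the geometric series and using $\|w_k\|\leqslant U$, we obtain

$$\mathbb E[\|w_k\|^2]\leqslant U^2\min\Big\{1,\frac{q\varepsilon}{c\mu}\Big\}.\tag{B1}$$

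*The noise adds $O(\mu)$.* By (4),

$$e_k=G^ke_0+w_k-\mu\sum_{j<k}G^{k-1-j}d_j.$$

The terms in the sum are centered, mutually independent, and independent of $(e_0,w_k)$. They contribute at most $\sigma^2\mu^2\sum_{j\geqslant0}(1-c\mu)^{2j}\leqslant\sigma^2\mu/c$ to the mean square. Together with (B1) and $\|a+b\|^2\leqslant2\|a\|^2+2\|b\|^2$, this proves (8). For $k\geqslant K_\mu$ we have $(1-c\mu)^{2k}\leqslant e^{-2c\mu k}\leqslant\mu$, which gives (9).

*Sharpness.* If $D>0$ and $\sigma>0$, then (7) bounds $\mathcal E$ below by a positive constant times $(\varepsilon+\mu^2)/\max\{\mu,\varepsilon\}$. This ratio equals $\mu+\varepsilon/\mu$ when $\varepsilon\leqslant\mu$. Otherwise it is at least $1\geqslant(\mu+1)/(\mu^*+1)$. ∎

## Appendix C Proof of Theorem 3

Put $g=\max\{\mu,\varepsilon^2/\mu\}$ and $h=\min\{\varepsilon/\mu^2,\mu/\varepsilon^2\}$. Checking the cases $\varepsilon\leqslant\mu$ and $\varepsilon\geqslant\mu$ gives

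$$g\leqslant\mu+\varepsilon+\frac{\varepsilon^2}{\mu}\leqslant3g,\qquad \min\Big\{1,\frac\varepsilon\mu\Big\}=hg.$$

For $k\geqslant K_\mu$, bound (8) gives $\mathbb E[\|e_k\|^2]=O((1+U^2h)g)$. This proves (1) on $\Lambda$ if $D=0$ or if $h$ is bounded on $\Lambda$.

Conversely, suppose that $D>0$ and that (1) holds on $\Lambda$ with constant $C$. By (7),

$$\frac{\kappa}{4(L+q)}\,hg\leqslant\mathcal E(\mu,\varepsilon)\leqslant3Cg.$$

Hence $h\leqslant12C(L+q)/\kappa$ on $\Lambda$, which is (10). ∎
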